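# Exact Model Adequacy Conditions and Small-Gain Convergence for Modifier Adaptation with Filter-based Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The real-time optimization scheme KMAy of Papasavvas and Francois imposes the modified model constraints at both the filtered and the unfiltered inputs. If the reduced Hessian of the modified cost is positive definite, the plant optimum is known to solve the modified problem locally for small filter gains, a property called model adequacy. This article strengthens that result for smooth problems with bounded inputs, linearly independent active plant constraints and exact plant gradients. We give a necessary and sufficient condition for adequacy with quadratic growth, and the exact set of adequate gains. We then prove that KMAy, with its subproblems solved locally and a small gain, converges locally and linearly to a plant optimum satisfying the second-order sufficient conditions. The assumption on the model is strictly weaker than the earlier one and allows nonconvex costs and constraints. An example shows that adequacy alone is not enough. Finally, when the cost is also duplicated, with any positive quadratic margin, every model is adequate for small gains, and from any feasible start all accumulation points are KKT points of the plant. For uniformly strongly convex modified costs, this global result holds for KMAy itself.

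**Keywords:** Real-time optimization, modifier adaptation, model adequacy, convergence.

## 1. INTRODUCTION

Real-time optimization (RTO) uses measurements to steer a plant to its optimum when the available model is inaccurate. In modifier adaptation (MA) and its output version (MAy), affine corrections make the model agree with the plant to first order at the current inputs (Marchetti et al., 2009). The corrected problem is solved, and the resulting move is shortened by a filter. The model is called *adequate* when the plant optimum is a local solution of the problem corrected at that point. For MA and MAy, the usual condition is a positive definite reduced Hessian of the modified Lagrangian.

Adequacy can be enforced by convexifying the model (François and Bonvin, 2013). Global convergence has been obtained with convex upper-bounding functions (Marchetti et al., 2017), with trust regions (Bunin, 2014), and with a projection step combined with bounds on plant derivatives (Bunin et al., 2014).

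Papasavvas and Francois (2019) keep the model as it is, and impose its constraints both before and after filtering. Their Theorem 2 states that the resulting problem, KMAy, satisfies the second-order sufficient conditions of optimality (SCO) for small gains if the reduced Hessian of the modified *cost* is positive definite (Condition A). The journal version also has a condition that does not involve the constraints, and adds an automatic choice of the gain (Papasavvas and Francois, 2020). Papasavvas (2021) studies stabilizing filters and additional constraints in a framework that uses convexification. We know of no earlier exact adequacy condition for KMAy, and of no proof that Condition A makes its iterates converge when the model is nonconvex.

The contributions, all under Assumption 1 below, are the following.

1. Theorem 1 determines exactly which models and gains are adequate, in the sense of quadratic growth (Condition C). It also shows that the conclusion of the earlier theorem is equivalent to a linear matrix inequality (Condition B), which is strictly weaker than Condition A.
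2. Theorem 2 shows that Condition B and the plant SCO give local linear convergence of KMAy for all small gains. Any sufficiently short Karush-Kuhn-Tucker (KKT) step may be used, and strict complementarity is not needed. Condition B cannot be replaced by Condition C.
3. Theorem 3 removes all curvature conditions on the model by duplicating the cost with a quadratic margin. It gives global convergence to the set of plant KKT points for small constant gains and feasible starts. The same follows for unaltered KMAy when the modified costs are uniformly strongly convex, with arbitrary constraint curvature.

Section 2 recalls the setting, Section 3 contains the results and proofs, Section 4 gives two analytical examples, and Section 5 concludes.

## 2. MODIFIER ADAPTATION WITH FILTER-BASED CONSTRAINTS

### 2.1 Optimization Problem

With inputs $u\in\mathbb R^{n_u}$ and plant outputs $y_p(u)$, the plant problem is

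$$\min_u\ \Phi_p(u):=\phi(u,y_p(u))\quad\text{s.t.}\quad G_p(u):=g(u,y_p(u))\le0. \tag{2.1}$$

Its feasible set is $\mathcal F_p$. Only a model $y(u)$ of $y_p(u)$ is available.

**Assumption 1.** (a) The functions $\phi,g,y,y_p$ are $C^2$ everywhere. (b) The constraints include the bounds of a compact box $\mathcal U$, of diameter $\Delta$. (c) $\mathcal F_p$ is nonempty, and the linear independence constraint qualification (LICQ) holds on it. (d) The values and gradients of $y_p$ are known exactly at each iterate.

This is the setting of Papasavvas and Francois (2019), with smoothness extended beyond the feasible sets. Norms are Euclidean. The slacks, the constraint violation and the KKT residual of the plant are

$$\sigma_i(u):=\max\{0,-G_{i,p}(u)\},\qquad \eta(u):=\max\{0,\max_iG_{i,p}(u)\},$$

$$R(u,\lambda):=\Big\|\nabla\Phi_p(u)+\sum_i\lambda_i\nabla G_{i,p}(u)\Big\|^2+\sum_i\lambda_i\sigma_i(u)+\eta(u).$$

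For $\lambda\ge0$, the residual vanishes exactly at the KKT pairs of (2.1).

Let $u^\star$ be a KKT point of (2.1), with multiplier $\mu$, and put $\mathcal L_p:=\Phi_p+\mu^{\mathsf T}G_p$. The active set $I$ splits into $I_+$, where $\mu_i>0$, and $I_0$, where $\mu_i=0$. The null space of the strongly active constraints and the critical cone are

$$\mathcal N:=\{d:\nabla G_{i,p}(u^\star)^{\mathsf T}d=0,\ i\in I_+\},\qquad \mathcal C:=\{d\in\mathcal N:\nabla G_{i,p}(u^\star)^{\mathsf T}d\le0,\ i\in I_0\}.$$

The *plant SCO* hold at $u^\star$ if $d^{\mathsf T}H_pd>0$ on $\mathcal C\setminus\{0\}$, where $H_p:=\nabla^2\mathcal L_p(u^\star)$.

### 2.2 The KMAy Scheme

At $u_k\in\mathcal U$, the modified outputs are

$$y_k(v):=y(v)+y_p(u_k)-y(u_k)+\big(\nabla y_p(u_k)-\nabla y(u_k)\big)(v-u_k),$$

and the modified cost and constraints are $\Phi_k(v):=\phi(v,y_k(v))$ and $G_k(v):=g(v,y_k(v))$. The subscript $\star$ indicates modification at $u^\star$.

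These functions have the same values and gradients as $\Phi_p$ and $G_p$ at $u_k$. They and their first two derivatives in $v$ are jointly continuous in $(u_k,v)$. We fix $L\ge1$ that bounds the gradients and Hessians of $\Phi_p,G_{i,p},\Phi_k,G_{i,k}$ within distance $1$ of $\mathcal U$, for all $u_k\in\mathcal U$.

We write KMAy in terms of the unfiltered step $d$.

> **KMAy.** Choose $K\in(0,1]$. At iteration $k$, build $\Phi_k$ and $G_k$, compute a solution $d_k$ of
> $$\min_d\ \Phi_k(u_k+d)\quad\text{s.t.}\quad G_k(u_k+d)\le0,\quad K^{-1}G_k(u_k+Kd)\le0, \tag{2.2}$$
> and apply $u_{k+1}:=u_k+Kd_k$.

Problem (2.2) may be nonconvex, so each result specifies what kind of solution is meant. Its feasible set $\mathcal D_k$ is compact. For $d\in\mathcal D_k$, both $u_k+d$ and $u_k+Kd$ lie in $\mathcal U$, and first-order matching gives

$$\eta(u_k+Kd)\le LK^2\|d\|^2. \tag{2.3}$$

The multipliers of the two copies of the constraints are denoted by $\alpha,\beta\ge0$. Stationarity reads

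$$\nabla\Phi_k(u_k+d)+\sum_i\big[\alpha_i\nabla G_{i,k}(u_k+d)+\beta_i\nabla G_{i,k}(u_k+Kd)\big]=0. \tag{2.4}$$

**Definition 1.** The model is *adequate* at $u^\star$ for the gain $K$ if there is $c>0$ such that $\Phi_\star(u^\star+d)\ge\Phi_\star(u^\star)+c\|d\|^2$ for all small $d\in\mathcal D_\star$.

## 3. FROM MODEL ADEQUACY TO CONVERGENCE

### 3.1 The Exact Adequacy Condition

We begin with a regularity property that is uniform in $K$.

**Lemma 1.** There is $\kappa\in(0,1]$ such that, with $\delta_0:=\kappa/(2L)$, the following hold for all $K\in(0,1]$ and all $u_k\in\mathcal U$ with $\eta(u_k)\le\kappa$.

1. There is a unit vector $w$ such that, at each $d\in\mathcal D_k$ with $\|d\|\le\delta_0$, every active constraint of (2.2) has derivative at most $-\kappa/2$ along $w$. In particular, the Mangasarian-Fromovitz constraint qualification (MFCQ) holds at $d$.
2. If $\eta(u_k)\le\kappa\delta_0K/2$, then $\mathcal D_k$ contains a point of norm at most $2\eta(u_k)/(\kappa K)$.

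Moreover, $\sum_i\mu_i\le L/\kappa$ at every KKT point of the plant.

**Proof.** We claim that, for some $\kappa$, every $u\in\mathcal U$ with $\eta(u)\le\kappa$ admits a unit vector $w$ with

$$\nabla G_{i,p}(u)^{\mathsf T}w\le-\kappa\quad\text{whenever}\quad G_{i,p}(u)\ge-\kappa. \tag{3.1}$$

Otherwise, counterexamples $u^j$ for $\kappa=1/j$ have a subsequence converging to some $\bar u\in\mathcal F_p$. For large $j$, the constraints involved in (3.1) are active at $\bar u$. LICQ gives a unit vector along which all of them have negative derivative at $\bar u$. This vector works at $u^j$ for large $j$, a contradiction.

Take $w$ from (3.1) at $u_k$. If a copy of constraint $i$ is active at $d$, then $G_{i,p}(u_k)\ge-L\delta_0\ge-\kappa$. Its derivative along $w$ is therefore at most $-\kappa+L\delta_0=-\kappa/2$. This proves (1).

For (2), let $s:=2\eta(u_k)/(\kappa K)\le\delta_0$ and $\tau\in\{s,Ks\}$. If $G_{i,p}(u_k)\ge-\kappa$, then

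$$G_{i,k}(u_k+\tau w)\le\eta(u_k)-\kappa\tau+L\tau^2/2\le\eta(u_k)-\kappa\tau/2\le0.$$

The other constraints are at most $-\kappa+L\delta_0<0$. Hence $sw\in\mathcal D_k$.

The last statement follows by multiplying the plant stationarity condition by $w$. □

At a plant KKT point $u^\star$, define

$$A:=\nabla^2\Phi_\star(u^\star),\qquad B_i:=\mu_i\nabla^2G_{i,\star}(u^\star),\qquad H(\theta):=A+\sum_{i\in I_+}\theta_iB_i.$$

For $K\in[0,1]$, put

$$q_K(d):=\max_{\theta\in[K,1]^{I_+}}d^{\mathsf T}H(\theta)d=q_0(d)-Kb(d),\qquad b(d):=\sum_{i\in I_+}\max\{0,-d^{\mathsf T}B_id\}.$$

Thus $q_0$ is the curvature of the cost plus the positive parts of the weighted constraint curvatures. We consider three conditions.

- **Condition A:** $H(0)$ is positive definite on $\mathcal N$.
- **Condition B:** $H(\theta)$ is positive definite on $\mathcal N$ for some $\theta\in[0,1]^{I_+}$.
- **Condition C:** $q_0>0$ on $\mathcal C\setminus\{0\}$.

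Clearly A implies B, and B implies C. Section 4 shows that neither implication can be reversed. The MAy condition is the case $\theta=(1,\dots,1)$ of Condition B.

**Theorem 1.** (Exact adequacy). Let $u^\star$ be a KKT point of the plant.

1. The model is adequate for some gain if and only if Condition C holds. In that case, all gains in $(0,1]$ are adequate if $q_1>0$ on $\mathcal C\setminus\{0\}$. Otherwise, the adequate gains are exactly those in $(0,K^\star)$, where
$$K^\star:=\min\{q_0(d)/b(d):\ d\in\mathcal C,\ \|d\|=1,\ q_1(d)\le0\}\in(0,1].$$
2. Problem (2.2) at $u^\star$ has, for some gain and some multiplier at $d=0$, a Lagrangian Hessian that is positive definite on the null space of its strongly active constraints if and only if Condition B holds.
3. If $q_K(d)<0$ for some $d\in\mathcal C$, then KMAy with gain $K$ cannot converge to $u^\star$ when its steps minimize (2.2) globally, or over a fixed ball about $0$.
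4. If $I_0=\emptyset$ and at most one $B_i$ is indefinite on $\mathcal N$, then Conditions B and C are equivalent.

**Proof.** We use the classical no-gap conditions (Ioffe, 1979; Bonnans and Shapiro, 2000). At a KKT point of a $C^2$ program satisfying MFCQ, let $q(d)$ be the maximum, over all multipliers, of the quadratic form of the Lagrangian Hessian. Local optimality implies $q\ge0$ on the critical cone. Quadratic growth holds if and only if $q>0$ at every nonzero critical direction.

For (2.2) at $u^\star$, MFCQ holds at $d=0$ by Lemma 1, and the critical cone is $\mathcal C$. By (2.4) and LICQ, the multipliers are exactly the pairs $\alpha,\beta\ge0$ with $\alpha+\beta=\mu$. The Lagrangian Hessian is $H(\theta)$ with $\theta_i=(\alpha_i+K\beta_i)/\mu_i$, and $\theta$ ranges over $[K,1]^{I_+}$. Hence $q=q_K$.

(1) Since $q_K\le q_0$, Condition C is necessary. Assume it holds. If $q_1(d)>0$, then $q_K(d)>0$ for all $K$. The remaining unit vectors of $\mathcal C$ form a compact set on which $b\ge q_0>0$. If this set is nonempty, $q_0-Kb$ is positive on it exactly when $K<K^\star$.

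(2) For every multiplier, the null space in question is $\mathcal N$, so Condition B is necessary. Conversely, by continuity, $\theta$ in Condition B can be taken in $(0,1)^{I_+}$. It then lies in $[K,1]^{I_+}$ for all small $K$.

(3) The point $0$ is not a local minimizer at $u^\star$. So there are arbitrarily small $\bar d\in\mathcal D_\star$ with $\Phi_\star(u^\star+\bar d)<\Phi_p(u^\star)$. After a small move along $w$, all constraints are strict at $\bar d$. By continuity, there is $\epsilon>0$ such that, for all $u_k$ near $u^\star$,
$$\bar d\in\mathcal D_k\quad\text{and}\quad\Phi_k(u_k+\bar d)\le\Phi_k(u_k)-L\epsilon.$$
Every minimizer then has norm at least $\epsilon$, so $\|u_{k+1}-u_k\|\ge K\epsilon$.

(4) Here $\mathcal C=\mathcal N$. For each semidefinite $B_i$, the maximizing $\theta_i$ can be fixed at $0$ or $1$. Thus $q_0$ is the maximum of two forms $d^{\mathsf T}H(\theta)d$, and Condition C gives $q_0(d)\ge\epsilon\|d\|^2$ on $\mathcal N$ for some $\epsilon>0$. By the lemma of Yuan (1990), if the maximum of two quadratic forms is nonnegative on a vector space, then some convex combination of them is positive semidefinite. Apply it after subtracting $\epsilon\|d\|^2$ from both forms. □

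### 3.2 Local Convergence of KMAy

Adequacy concerns only the problem posed at $u^\star$. When constraints are active, LICQ fails for (2.2), so the usual smooth sensitivity analysis does not apply. We use a Lyapunov function instead. Put

$$\sigma_+(u):=\sum_{i\in I_+}\sigma_i(u),\qquad E(u):=\|u-u^\star\|^2+\sigma_+(u)+\eta(u).$$

The next lemma involves only the plant. Its second part is a variant of a standard error bound (Hager and Gowda, 1999).

**Lemma 2.** Assume the plant SCO at $u^\star$. Let $\nu_i>0$ for $i\in I_+$, let $\rho>\sum_i\nu_i$, and put

$$V(u):=\mathcal L_p(u)-\Phi_p(u^\star)-\sum_{i\in I_+}\nu_iG_{i,p}(u)+\rho\,\eta(u). \tag{3.2}$$

There are $r,c_0,M_0>0$ such that, for $\|u-u^\star\|\le r$ and all $\lambda\ge0$,

$$c_0E(u)\le V(u)\le M_0E(u),\qquad E(u)\le M_0R(u,\lambda).$$

**Proof.** Let $e:=u-u^\star$ and $l_i:=\nabla G_{i,p}(u^\star)^{\mathsf T}e$. The function
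$$\pi(e):=\sum_{I_+}l_i^2+\sum_{I_0}\max\{0,l_i\}^2$$
vanishes exactly on $\mathcal C$. By compactness of the unit sphere, $e^{\mathsf T}H_pe+M\pi(e)\ge c\|e\|^2$ for some $M,c>0$. For $i\in I$, we have both $l_i=O(\|e\|)$ and $l_i=G_{i,p}(u)+O(\|e\|^2)$. Hence $\pi(e)=O(\|e\|E)$, and

$$e^{\mathsf T}H_pe\ge c\|e\|^2-o(E)\quad\text{as }u\to u^\star. \tag{3.3}$$

Now $\mathcal L_p(u)-\Phi_p(u^\star)=\frac12e^{\mathsf T}H_pe+o(\|e\|^2)$. The sum of the remaining terms of (3.2) lies between two positive multiples of $\sigma_++\eta$. This gives the bounds on $V$.

If the last bound fails, there are sequences $u\to u^\star$ and $\lambda\ge0$ along which $R=o(E)$. For $i\notin I$ the slack stays away from zero, so $\lambda_i=O(R)$. LICQ then gives $\lambda\to\mu$. Consequently $\sigma_++\eta=O(R)$, and $E/\|e\|^2\to1$.

The gradient appearing in $R$ is thus $o(\|e\|)$. Multiplying it by $e$ gives

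$$e^{\mathsf T}H_pe+\sum_i(\lambda_i-\mu_i)\nabla G_{i,p}(u)^{\mathsf T}e=o(\|e\|^2).$$

The terms with $i\notin I$ are $O(R)$. For $i\in I$, we have $\nabla G_{i,p}(u)^{\mathsf T}e=G_{i,p}(u)+O(\|e\|^2)$ and $(\lambda_i-\mu_i)G_{i,p}(u)=O(R)$. Therefore $e^{\mathsf T}H_pe=o(\|e\|^2)$, contradicting (3.3). □

**Theorem 2.** (Local linear convergence). Assume the plant SCO and Condition B at $u^\star$. There are $\bar K,\delta,\varepsilon,c,M>0$ such that the following hold for every $K\in(0,\bar K]$.

1. If $u_0\in\mathcal U$, $E(u_0)\le\varepsilon$, and each $d_k$ is any KKT point of (2.2) with $\|d_k\|\le\delta$, then
$$E(u_k)\le M(1-cK)^kE(u_0). \tag{3.4}$$
2. If $u_0$ is close enough to $u^\star$, depending on $K$, then at every iteration (2.2) has a local minimizer that is such a KKT point, whichever such points were chosen earlier. If $0$ is the only global minimizer of (2.2) at $u^\star$, then all global minimizers are such KKT points as well.

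**Proof.** Choose $\theta\in(0,1)^{I_+}$ as in Condition B. Let $u=u_k$ satisfy $\|u-u^\star\|\le\delta$, and let $(d,\alpha,\beta)$ be a KKT triple with $\|d\|\le\delta$. Write

$$\lambda:=\alpha+\beta,\quad p_i:=G_{i,p}(u),\quad t_i:=\nabla G_{i,p}(u)^{\mathsf T}d,\quad Q_i:=d^{\mathsf T}\nabla^2G_{i,\star}(u^\star)d,$$

and $T:=\|d\|^2+\sigma_++\eta/K$. Slacks and violations are evaluated at $u$. The symbol $\omega$ denotes any quantity that tends to $0$ with $\delta$, uniformly in $u,d,K$. Constants in $O(\cdot)$ are uniform too.

*Step 1: multipliers and curvature.* For small $\delta$, constraints outside $I$ are inactive in both copies. Equation (2.4) then gives
$$\sum_{i\in I}(\lambda_i-\mu_i)\nabla G_{i,p}(u^\star)=O(\delta)(1+\|\lambda\|).$$
By LICQ, $\lambda=\mu+\omega$. Taylor's formula gives

$$\begin{aligned}G_{i,k}(u+d)&=p_i+t_i+Q_i/2+\omega\|d\|^2\le0,\\ K^{-1}G_{i,k}(u+Kd)&=p_i/K+t_i+KQ_i/2+\omega\|d\|^2\le0.\end{aligned} \tag{3.5}$$

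Let $i\in I_+$. Since $\lambda_i>0$, one copy is active, so $t_i\ge-\eta/K-O(\|d\|^2)$. The first copy also gives $t_i\le\sigma_i+O(\|d\|^2)$. Hence $t_i=O(T)$. As $|t_i|\le L\delta$, it follows that
$$(\nabla G_{i,p}(u^\star)^{\mathsf T}d)^2\le2t_i^2+\omega\|d\|^2=\omega T.$$
Adding a large fixed multiple of the sum of these squares to $d^{\mathsf T}H(\theta)d$ produces a positive definite form on $\mathbb R^{n_u}$. So, for a fixed $m>0$,

$$d^{\mathsf T}H(\theta)d\ge m\|d\|^2+\omega T. \tag{3.6}$$

*Step 2: elimination of the constraint curvatures.* Multiplying (2.4) by $d$ gives

$$\nabla\Phi_p(u)^{\mathsf T}d+d^{\mathsf T}Ad+\sum_{i\in I}\big[\alpha_i(t_i+Q_i)+\beta_i(t_i+KQ_i)\big]=\omega\|d\|^2.$$

By complementarity, the two expressions in (3.5) vanish when multiplied by $2\alpha_i$ and $2\beta_i$, respectively. Subtracting these products cancels every $Q_i$, however $\lambda_i$ is split between the copies:

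$$\nabla\Phi_p(u)^{\mathsf T}d+d^{\mathsf T}Ad=\sum_{i\in I}\big[\lambda_i(t_i+2p_i)+2\beta_i(K^{-1}-1)p_i\big]+\omega\|d\|^2. \tag{3.7}$$

The right-hand side is estimated as follows.

- Since $p_i\le\eta$, the terms containing $\beta_i$ are bounded above by $O(\eta/K)$.
- For $i\in I_+$, both $t_i$ and $p_i$ are $O(T)$, so replacing $\lambda_i$ by $\mu_i$ costs $\omega T$.
- For $i\in I_0$, we have $\lambda_i=\omega$, $p_i+t_i\le O(\|d\|^2)$ and $p_i\le\eta-\sigma_i$. Hence $\lambda_i(t_i+2p_i)\le-\lambda_i\sigma_i+\omega T$.

*Step 3: descent.* For each $i\in I_+$, add $2\theta_i\mu_i$ times the first inequality of (3.5) to (3.7). Put
$$\nu_i:=2(1-\theta_i)\mu_i>0,\qquad W:=\mathcal L_p-\Phi_p(u^\star)-\sum_{I_+}\nu_iG_{i,p}.$$
Since $\mu_i-\nu_i=(2\theta_i-1)\mu_i$, the result is

$$\nabla W(u)^{\mathsf T}d+d^{\mathsf T}H(\theta)d\le\sum_{I_+}\nu_ip_i-\sum_{I_0}\lambda_i\sigma_i+O(\eta/K)+\omega T.$$

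Use (3.6) and $p_i\le\eta-\sigma_i$, and fix $\delta\le\delta_0$ small enough to absorb $\omega T$. There are then $c_1,M_1>0$, independent of $K$, with

$$\nabla W(u)^{\mathsf T}d\le-2c_1\Big(\|d\|^2+\sum_i\lambda_i\sigma_i\Big)+M_1\eta/K.$$

Let $\rho:=M_1+1+\sum_i\nu_i$ and $V:=W+\rho\eta$, as in (3.2). By Taylor's formula and (2.3),
$$V(u+Kd)\le W(u)+K\nabla W(u)^{\mathsf T}d+O(K^2\|d\|^2).$$
Hence, for $\bar K$ small enough,

$$V(u+Kd)\le V(u)-\eta-c_1K\Big(\|d\|^2+\sum_i\lambda_i\sigma_i\Big). \tag{3.8}$$

*Step 4: contraction.* By (2.4), $R(u,\lambda)\le O(\|d\|^2)+\sum_i\lambda_i\sigma_i+\eta$. Take $r\le\delta$ in Lemma 2. That lemma and (3.8) give $V(u_{k+1})\le(1-cK)V(u_k)$ whenever $\|u_k-u^\star\|\le r$, with $c\in(0,1)$ independent of $K$.

Require $\bar K\delta\le r/2$, and put $M:=M_0/c_0$ and $\varepsilon:=r^2/(4M)$. If $u_0,\dots,u_k$ are within $r/2$ of $u^\star$, then $u_{k+1}$ is within $r$. Thus $E(u_{k+1})\le V(u_0)/c_0\le r^2/4$, and $u_{k+1}$ is in fact within $r/2$. Induction proves (3.4), for as long as steps are supplied.

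*Step 5: existence of steps.* Require also $\bar K\le\theta_i$ for all $i$, so that every $K\le\bar K$ is adequate. Fix $K$, and a closed ball of radius at most $\delta$ about $0$ in which $0$ is the only minimizer of (2.2) at $u^\star$.

As $u_k\to u^\star$, Lemma 1(2) provides feasible points tending to $0$. Minimizers over the ball therefore exist. Any limit of them belongs to $\mathcal D_\star$ and has cost at most $\Phi_p(u^\star)$, so it equals $0$. For $u_k$ near $u^\star$, these minimizers are thus interior to the ball. They are local minimizers, and KKT points by Lemma 1(1). If $0$ is the only global minimizer at $u^\star$, the same argument applies without the ball. Finally, (3.4) keeps all iterates in the required neighborhood when $u_0$ is close enough to $u^\star$. □

**Remark 1.** By Theorem 1(2), under the plant SCO, whenever the conclusion of Theorem 2 of Papasavvas and Francois (2019) holds for one gain, KMAy converges locally for all small gains. In the setting of Theorem 1(4), this criterion is sharp up to a borderline case. Positivity of $q_0$ on $\mathcal C\setminus\{0\}$ gives convergence for small gains, while a negative value brings Theorem 1(3) into force for every gain.

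### 3.3 Removing the Adequacy Condition (EKMAy)

By Theorem 1, going beyond Condition C requires a change in the scheme. We treat the cost like the constraints and evaluate it at both points. For a margin $\gamma>0$, define

$$J_k(d):=\max\Big\{\Phi_k(u_k+d)-\Phi_k(u_k),\ \frac{\Phi_k(u_k+Kd)-\Phi_k(u_k)}K+\gamma\|d\|^2\Big\}. \tag{3.9}$$

In epigraph form, minimizing $J_k$ adds one variable and two smooth constraints to (2.2). The quadratic term is borrowed from proximal regularization, but $\gamma$ need not dominate any curvature of the model or the plant.

> **Epigraph KMAy (EKMAy).** Choose $u_0\in\mathcal F_p$, $\gamma>0$ and $K\in(0,1]$. At iteration $k$:
>
> 1. Build $\Phi_k$ and $G_k$.
> 2. Take any local minimizer $d_k$ of $J_k$ on $\mathcal D_k$ with $J_k(d_k)\le J_k(\hat d_k)$, where $\hat d_k$ is a point of least norm in $\mathcal D_k$.
> 3. Apply $u_{k+1}:=u_k+Kd_k$.

Global minimizers always qualify, and $\hat d_k=0$ when $u_k\in\mathcal F_p$.

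**Theorem 3.** (Arbitrary models). Let $\gamma>0$, $\rho_0:=2(L+\gamma)/\kappa$, and

$$0<K\le\min\Big\{\frac12,\ \frac{\kappa^2}{4L^2\Delta^2},\ \frac{\gamma}{2L(1+2\rho_0)}\Big\}. \tag{3.10}$$

Under Assumption 1 alone, the following hold.

1. At every KKT point of the plant, $J_\star(d)\ge\frac\gamma2\|d\|^2$ on all of $\mathcal D_\star$. Hence $0$ is the unique global minimizer, with quadratic growth.
2. EKMAy is well defined from every $u_0\in\mathcal F_p$, and
$$\sup_k\eta(u_k)\le L\Delta^2K^2,\qquad\sum_{k=0}^\infty\eta(u_k)\le\frac{2L^2\Delta}\gamma K.$$
3. There are bounded multipliers $\lambda_k\ge0$ with $\sum_kR(u_k,\lambda_k)\le M/K$, where $M$ is independent of $K$ and $u_0$. Every accumulation point of $(u_k)$ is a KKT point of the plant.
4. If an accumulation point $u^\star$ satisfies the plant SCO, then $u_k\to u^\star$ and $E(u_k)=O((1-cK)^k)$ as $k\to\infty$, where $c>0$ depends on $u^\star$ but not on $K$.

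**Proof.** (1) The function $\Phi_\star+\mu^{\mathsf T}G_\star$ has value $\Phi_p(u^\star)$ and zero gradient at $u^\star$. By Lemma 1, its Hessian is bounded by $L(1+\rho_0)$. For $d\in\mathcal D_\star$, add the nonpositive term $K^{-1}\mu^{\mathsf T}G_\star(u^\star+Kd)$ to the second entry of (3.9). This gives

$$J_\star(d)\ge\big(\gamma-KL(1+\rho_0)/2\big)\|d\|^2\ge\gamma\|d\|^2/2.$$

(2) Write $\eta_k:=\eta(u_k)$. By (2.3), (3.10) and induction, $\eta_k\le L\Delta^2K^2\le\kappa\delta_0K/2$. So Lemma 1(2) applies at every iteration, the compact set $\mathcal D_k$ is nonempty, and $\|\hat d_k\|\le2\eta_k/(\kappa K)\le1$. Consequently,
$$J_k(d_k)\le(L+\gamma)\|\hat d_k\|\le\rho_0\eta_k/K.$$
The second entry of (3.9) and first-order matching now give

$$\Phi_p(u_{k+1})\le\Phi_p(u_k)+\rho_0\eta_k-\gamma K\|d_k\|^2+LK^2\|d_k\|^2.$$

We use an exact penalty as merit function, as in Han (1977), and put $P_k:=\Phi_p(u_k)+2\rho_0\eta_k$. By (2.3) and (3.10),

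$$P_k-P_{k+1}\ge\rho_0\eta_k+\tfrac12\gamma K\|d_k\|^2. \tag{3.11}$$

The total decrease of $P_k$ is at most $L\Delta$. Thus $\sum_k\|d_k\|^2\le2L\Delta/(\gamma K)$, and (2.3) gives the bound on $\sum_k\eta_k$.

(3) We construct $\lambda_k$ such that, with $M_2$ independent of $k$, $K$ and $u_0$,

$$K\,R(u_k,\lambda_k)\le M_2(P_k-P_{k+1}). \tag{3.12}$$

If $\|d_k\|>\delta_0$, take $\lambda_k=0$. Then $R(u_k,0)\le(L/\delta_0)^2\|d_k\|^2+\eta_k$, and (3.11) suffices.

If $\|d_k\|\le\delta_0$, the epigraph problem satisfies MFCQ by Lemma 1. Its KKT conditions give (2.4), with the first term replaced by a convex combination of $\nabla\Phi_k(u_k+d_k)$ and $\nabla\Phi_k(u_k+Kd_k)+2\gamma d_k$. Put $\lambda_k:=\alpha+\beta$. Multiplying by $w$ gives $\sum_i\lambda_{i,k}\le\rho_0$, and therefore

$$\nabla\Phi_p(u_k)+\sum_i\lambda_{i,k}\nabla G_{i,p}(u_k)=O(\|d_k\|). \tag{3.13}$$

If $\lambda_{i,k}>0$, one copy of constraint $i$ is active. Expanding that copy, whichever it is, gives
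$$\nabla G_{i,p}(u_k)^{\mathsf T}d_k\ge\sigma_i(u_k)-\eta_k/K-L\|d_k\|^2/2.$$
Multiply (3.13) by $Kd_k$, and use $P_{k+1}\le P_k+K\nabla\Phi_p(u_k)^{\mathsf T}d_k+O(K^2\|d_k\|^2)$. We obtain

$$K\sum_i\lambda_{i,k}\sigma_i(u_k)\le P_k-P_{k+1}+O(\eta_k+K\|d_k\|^2).$$

Together with (3.11) and (3.13), this proves (3.12). Summation gives the bound on the residuals. Since $R$ is continuous and the $\lambda_k$ are bounded, every accumulation point is a KKT point.

(4) Take $\nu_i=\mu_i$ and $\rho=2\rho_0$ in Lemma 2, so that $V(u_k)=P_k-\Phi_p(u^\star)$. This sequence is nonincreasing and has a subsequence tending to $0$, so it tends to $0$. Also $d_k\to0$. For all large $k$, we thus have $V(u_k)\le c_0r^2/4$ and $\|u_{k+1}-u_k\|\le r/2$.

One of these iterates is within $r/2$ of $u^\star$. The next is within $r$, hence within $r/2$ by Lemma 2, and so on. From then on, (3.12) and Lemma 2 give $V(u_{k+1})\le(1-cK)V(u_k)$. □

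**Corollary 1.** (Global convergence of KMAy). Suppose that $\Phi_k$ is strongly convex on $\mathcal U$ for every $u_k\in\mathcal U$, with a common modulus $m>0$. Let $K$ satisfy (3.10) with $\gamma=m/4$. Then Theorem 3 holds for KMAy itself, with global minimizers as steps, or with local minimizers that are no worse than $\hat d_k$.

**Proof.** For $d\in\mathcal D_k$, strong convexity gives

$$\frac{\Phi_k(u_k+Kd)-\Phi_k(u_k)}K+\frac{(1-K)m}2\|d\|^2\le\Phi_k(u_k+d)-\Phi_k(u_k).$$

Since $K\le1/2$, the first entry of (3.9) is the maximum, and the two schemes coincide. □

**Remark 2.** Unlike the schemes of Marchetti et al. (2017) and Bunin et al. (2014), KMAy and EKMAy need not keep the plant feasible. In exchange, the model constraints are neither convexified nor required to bound those of the plant. In Theorem 3 and Corollary 1, the violation summed over the entire run is $O(K)$.

## 4. ILLUSTRATIVE EXAMPLES

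In both examples, the outputs are the cost and constraint functions themselves.

### 4.1 Convergence beyond the Earlier Conditions

Let $u=(x,z_1,z_2)\in[-1,1]^3$. The plant is $\Phi_p=z_1+z_2+x^2$ with $G_{j,p}=-z_j$, and the model is

$$\Phi=z_1+z_2-x^2,\qquad G_1=-z_1+2x^2,\qquad G_2=-z_2-2x^2.$$

The plant SCO hold at $u^\star=0$, with $\mu_1=\mu_2=1$. On $\mathcal N$, which is the $x$-axis, $H(\theta)=-2+4\theta_1-4\theta_2$. Condition A and the MAy condition both fail, but Condition B holds with $\theta=(1,0)$.

The adequate gains are exactly $0<K<1/2$. For these gains, $0$ is also the only global minimizer at $u^\star$, because feasibility in (2.2) forces $z_1\ge2x^2$ and $z_2\ge-2Kx^2$. By Theorem 2, KMAy with global minimizers converges locally and linearly for all small gains.

### 4.2 An Adequate Model That Is Unstable for Every Gain

We use rotated quadratic forms, a device known from examples in which no single multiplier certifies optimality (Anitescu, 2000). Let $a_1,a_2,a_3\in\mathbb R^2$ be unit vectors at mutual angles of $120^\circ$, and put

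$$F_j(x):=2\|x\|^2-3(a_j^{\mathsf T}x)^2.$$

Then $\sum_jF_j(x)=\frac32\|x\|^2$ and $F_j(x)\ge-\|x\|^2$. For $u=(x,z)\in[-\frac12,\frac12]^2\times[-1,1]^3$, with $Z:=z_1+z_2+z_3$ and $h:=1/30$, take

$$\begin{aligned}\Phi_p&=Z+(3+h)\|x\|^2,& G_{j,p}&=-z_j-\|x\|^2,\\ \Phi&=Z-\tfrac{11}6\|x\|^2,& G_j&=-z_j+F_j(x).\end{aligned}$$

Assumption 1 holds. The origin is the only KKT point of the plant. It has $\mu_j=1$ and $\mathcal L_p=h\|x\|^2$, so the plant SCO hold.

**Proposition 1.** This model is adequate for all $K\le1/6$. Nevertheless, for every $K\in(0,1]$ there is a neighborhood of the origin that KMAy, with global minimizers, leaves from every feasible start with $Z>0$.

**Proof.** Write $d=(\xi,\zeta)$. On $\mathcal C=\{\zeta=0\}$,

$$\tfrac12q_K(d)=-\tfrac13\|\xi\|^2+(1-K)N(\xi),\qquad N(\xi):=\sum_j\max\{0,-F_j(\xi)\}.$$

Let $\|\xi\|=1$, and let $\psi\in[0^\circ,30^\circ]$ be its angle to the nearest line $\mathbb Ra_j$. If $\psi\le22.5^\circ$, then $N\ge3\cos^2\psi-2>2/5$. Otherwise, the two nearest lines give $N\ge\frac12-3\cos^2(60^\circ+\psi)>2/5$. Hence all $K\le1/6$ are adequate.

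At $\psi=30^\circ$ we have $N=1/2$, so $q_K$ takes a negative value when $K>1/3$. For these gains, the proof of Theorem 1(3) bounds the steps away from zero near the origin, which gives the claim.

Now let $K\le1/3$, and suppose that the iterates remain in a small enough neighborhood of the origin. The steps, and all comparison points used below, are then small, so the box plays no role. Consider a feasible iterate with $Z>0$. Its slacks are $\sigma_j=z_j+\|x\|^2$, with sum $S=Z+3\|x\|^2$. With $\tau_j:=\sigma_j+\zeta_j+2x^{\mathsf T}\xi$, the two copies of constraint $j$ together read

$$\tau_j\ge F_j(\xi)+(1-K)\max\{0,-F_j(\xi)-\sigma_j/K\}.$$

The modified cost changes by $\sum_j\tau_j-S+2hx^{\mathsf T}\xi-\frac{11}6\|\xi\|^2$. So these inequalities are equalities at a minimizer, and $\xi$ is compared with other candidates through

$$f(\xi):=2hx^{\mathsf T}\xi-\tfrac13\|\xi\|^2+(1-K)\sum_j\max\{0,-F_j(\xi)-\sigma_j/K\}.$$

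Comparison with $-\xi$ gives $x^{\mathsf T}\xi\le0$. Next, choose $j$ with $\sigma_j\ge S/3$, and put $\ell:=\sqrt{S/(3K)}$. The last sum in $f$ vanishes at $\pm\ell a_j$, so $f(\xi)\le-\ell^2/3$. It follows that $\|\xi\|^2+6h\|x\|\|\xi\|\ge\ell^2$. Since $\|x\|^2\le S/3\le\ell^2$, we get $\|\xi\|\ge\ell-3h\|x\|\ge0.9\,\ell$.

The next iterate $u^+$ is feasible, because $\tau_j\ge KF_j(\xi)-(1-K)\sigma_j/K$ implies

$$-G_{j,p}(u^+)=(1-K)\sigma_j+K\tau_j+K^2\|\xi\|^2\ge K^2\big(F_j(\xi)+\|\xi\|^2\big)\ge0.$$

Moreover,

$$Z^+-Z=K\Big(\sum_j\tau_j-S-6x^{\mathsf T}\xi\Big)\ge K\big(\tfrac32\|\xi\|^2-S\big)\ge(0.405-K)S\ge0.07\,Z.$$

Thus $Z$ grows geometrically, a contradiction. □

Condition B therefore cannot be replaced by Condition C in Theorem 2. On the same plant and model, EKMAy with a small gain converges linearly to the optimum from every feasible start, by Theorem 3.

## 5. CONCLUSIONS

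Under Assumption 1, Condition C characterizes the models that are adequate for KMAy. The stronger Condition B contains both Condition A and the MAy condition. Together with the plant SCO, it gives local linear convergence for small gains, which adequacy alone does not. Duplicating the cost with a positive margin removes the adequacy requirement, and gives convergence to the plant KKT set for small gains and feasible starts. KMAy has the same global property when its modified costs are uniformly strongly convex.

The gain thresholds for convergence involve plant constants that are unknown in practice, and gradient errors have not been treated. It also remains open to characterize the convergence of KMAy when Condition C holds and Condition B fails.
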